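\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{microtype}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Xb}{X_{\mathrm{b}}}
\newcommand{\qs}{\mathsf{start}}
\newcommand{\ql}{\mathsf{loop}}
\newcommand{\qe}{\mathsf{exit}}
\newcommand{\qh}{\mathsf{halt}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Secure Network and Index Coding Are Not Capacity-Equivalent Under Strong Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Vellambi, Kliewer, and Yeoh showed how to translate codes between secure network coding and secure index coding. We show that the capacity regions are not equivalent when the error probability and the total leakage must vanish. Our networks are acyclic, have rational link capacities, and allow private randomness at every node. We determine exactly which sets are scaled projections of bounded secure index-coding capacity regions. They include every bounded secure network-coding capacity region. In the other direction, an oracle for all network capacity regions does not suffice to decide whether a secure index-coding instance supports a non-zero rate. Moreover, in one fixed instance the largest rate of a message is not the limit of any computable sequence, and so it has no multi-letter formula.
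\end{abstract}

\section{Introduction}

Network coding and index coding are equivalent at the level of codes: each instance of one has a counterpart in the other, and codes can be translated both ways~\cite{rouayheb,effros}. Ong, Vellambi, Kliewer, and Yeoh~\cite{ong17} extended this to problems with eavesdroppers, and later allowed non-zero error and leakage~\cite{ong18,ong21}.

One reason to want such an equivalence is to obtain the capacity region of one problem from that of the other. The direction from index coding to network coding looks harmless, since an index-coding instance can be drawn as a network. In this paper, we show that this direction fails under \emph{strong secrecy}, that is, when the unnormalised leakage must tend to zero. A better choice of mapping cannot repair it.

Our results assume vanishing error and strong secrecy. The networks are acyclic, with rational link capacities and private randomness at the nodes.
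\begin{itemize}
\item Up to rational scaling, the coordinate projections of bounded secure index-coding capacity regions are exactly the compact convex sets in the non-negative orthant that contain the origin and are cut out by a $\Sigma_3$ family of integer linear inequalities (Theorem~\ref{thm:convex}). Here $\Sigma_3$ is the third existential level of the arithmetical hierarchy.
\item Membership in a secure index-coding capacity region is $\Pi_3$-complete, whereas for networks it is in $\Pi_2$. Hence no algorithm reduces the first problem to the second (Theorem~\ref{thm:separation}).
\item In one fixed instance, the largest rate of a message is not the limit of any computable sequence. The capacity region of this instance is not a rational affine image of a rational polyhedral section of any network capacity region (Theorem~\ref{thm:separation}).
\item If good codes are required only for infinitely many block sizes, the index-coding region can be non-convex, while the network region is unchanged. So the two families of regions also differ under that convention (Theorems~\ref{thm:optimistic} and~\ref{thm:separation}).
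\end{itemize}
We make no claim about weak secrecy, or about the model in which error and leakage must both be exactly zero.

The difference comes from repetition. In a network, one good code can be repeated many times, and the sources can remove the accumulated leakage by adding a little private randomness. This is the privacy amplification argument of Maurer and Wolf~\cite{maurer}, which Mojahedian, Gohari, and Aref~\cite{mojahedian} applied to wireline networks. In index coding, the side information consists of the messages themselves and has no room for a key. We use this to force every good long code to be made of long computations of a given machine.

The closest earlier results are the undecidability theorems of Li~\cite{li}, K\"uhne and Yashfe~\cite{kuhne}, and Yashfe~\cite{yashfe}. They reduce from word problems, which lie on the first level of the arithmetical hierarchy, and they do not separate the two coding problems. We borrow the use of the Fano configuration to force a group~\cite{dfz,li}, and the use of random variables to represent its endomorphisms~\cite{li,kuhne}. We need versions that tolerate errors. For these we use the linearity test of Blum, Luby, and Rubinfeld~\cite{blr} and an elementary stability argument for almost associative operations; see~\cite{gowers} for much deeper results of the latter kind. Encoding computations in the sizes of finite structures is familiar from the spectrum problem~\cite{jones}.

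\section{Problem Definition and Notation}

Logarithms are to base two, and $[d]=\{1,\dots,d\}$. In both problems, the messages $X_i$, $i\in\cS$, are independent, and $X_i$ is uniform on $\{0,1\}^{k_i}$. The lengths $k_i$ are part of the code.

\subsection{Secure network coding}

We use the model of Chan and Grant~\cite{chan}. An instance $\cN$ consists of a finite acyclic graph with rational link capacities $c_e$, an origin and a set of destinations for each message, and finitely many eavesdroppers. An eavesdropper observes a set $\cB$ of links and is interested in a set $\cA$ of messages.

In a code of block size $n$, link $e$ carries $\lfloor c_en\rfloor$ bits. Each node computes its outgoing symbols from its incoming symbols, its own messages, and private randomness. The \emph{error} is the probability that some destination decodes wrongly. The \emph{leakage} is the maximum over the eavesdroppers of $I(\bm X_{\cA};\bm Y_{\cB})$, where $\bm Y_{\cB}$ denotes the symbols on $\cB$.

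\subsection{Secure index coding}

We use the model of Dau, Skachek, and Chee~\cite{dau}, in the form given in~\cite{ong17}. An instance $\cI$ has finitely many messages, receivers, and eavesdroppers. We write $\mathcal H\to i$ for a receiver that knows the messages in $\mathcal H$ and wants message $i$. We write $(\cA\,|\,\cB)$ for an eavesdropper that knows the messages in $\cB$ and is interested in those in $\cA$.

In a code of block size $n$, the sender broadcasts $\Xb\in\{0,1\}^n$, a possibly randomised function of all messages. Each receiver decodes from $\Xb$ and its side information. The error is defined as above. The leakage is the maximum of $I(\bm X_{\cA};\Xb,\bm X_{\cB})$ over the eavesdroppers.

\subsection{Capacity regions}

For either problem, the \emph{capacity region} $\cC$ is the set of vectors $\bm R$ for which there are codes, one for each large $n$, with $k_i/n\to R_i$ and with error and leakage tending to zero. The \emph{optimistic region} $\cC^*$ requires codes only for infinitely many $n$. A diagonal argument shows that both regions are closed. Time sharing shows that $\cC$ is convex.

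\subsection{Computability}

A set of finite objects is $\Pi_2$, $\Sigma_3$, or $\Pi_3$ if it is defined by a decidable predicate preceded by the quantifiers $\forall\exists$, $\exists\forall\exists$, or $\forall\exists\forall$, respectively. We use three standard facts~\cite[Ch.~IV]{soare}.
\begin{itemize}
\item A $\Sigma_3$ definition of a set of objects $x$ can be effectively put in the form ``for some $i$, there are infinitely many $t$ with $\Psi(x,i,t)$'', where $\Psi$ is decidable.
\item A set that is decidable with an oracle in $\Sigma_3\cap\Pi_3$ is itself in $\Sigma_3\cap\Pi_3$. This class contains $\Pi_2$.
\item There are $\Pi_3$-complete sets, and they are not $\Sigma_3$.
\end{itemize}

\subsection{Counter machines}

A \emph{machine} has finitely many counters and a finite directed graph whose vertices are \emph{instructions}. An instruction does nothing, increments a counter, decrements a counter, or tests that a counter is zero. The instruction $\qs$ has no incoming arc. The instruction $\qh$ has no outgoing arc and does nothing. A \emph{run} is a walk from $\qs$ to $\qh$ along which the counters, initially zero, stay non-negative and pass all tests. Each visit to an instruction is a \emph{step}.

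We require every walk from $\qs$ to $\qh$ to begin with $\qs$, zero or more visits to an instruction $\ql$, and one visit to an instruction $\qe$. These three instructions increment counter~1 and cannot occur later. We call these first $g\ge2$ steps the \emph{opening} of the run. Counter~0 is never changed.

A machine comes with $d\ge0$ marked sets $Q_1,\dots,Q_d$ of instructions. A \emph{history} is a finite multiset of runs. We write $k$ for its total number of steps and $\ell_i$ for its number of steps in $Q_i$. Its \emph{weight} is
\begin{equation*}
\mu=\sum_{\text{runs}}2^{-g}.
\end{equation*}

\section{Mapping from Counter Machines to\\ Secure Index Coding}

Given a machine, we first write down finitely many constraints on formal \emph{variables}, which are meant to be random vectors in $V=\mathbb F_2^k$. We then turn the constraints into receivers and eavesdroppers.

\noindent\underline{Variables and operators}:
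\begin{itemize}
\item There are three kinds of constraints: a \emph{sum} $t_1+t_2=t_3$; a \emph{dependence}, saying that a tuple of variables determines a variable; and a \emph{uniformity}, saying that one tuple is uniform given another. Equations between variables are written as sums, with new variables for intermediate results.
\item There is a zero variable $0$, and there are five \emph{seeds} $s_1,s_2,v,r,r'$, constrained to be jointly uniform. Put $s_3=s_1+s_2$. For every variable $t$, we include the sums $t+t=0$ and $t+0=t$.
\item An \emph{operator symbol} $T$ has a \emph{parameter} $s\in\{0,s_1,s_2,s_3\}$. It is \emph{constant} if $s=0$. To apply $T$ to a variable $u$, we use variables $T\langle h\rangle$ for
\[h\in\{r',\ r,\ r+r',\ r+u,\ r+u+r'\}.\]
The first three are shared by all applications of $T$. We require that $(s,h)$ determine $T\langle h\rangle$, and that
\begin{equation}\label{eq:apply}
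\begin{split}
T\langle r\rangle+T\langle r'\rangle&=T\langle r+r'\rangle,\\
T\langle r+u\rangle+T\langle r'\rangle&=T\langle r+u+r'\rangle.
\end{split}
\end{equation}
The result is $T[u]=T\langle r+u\rangle+T\langle r\rangle$. Operators are applied only to variables built from $s_1,s_2,v$ by sums and earlier applications.
\item For a non-commutative polynomial $\Phi$ in the symbols, repeated applications and sums define $\Phi[v]$. The constant $1$ acts as the identity. To \emph{impose} $\Phi=0$ is to add the constraint $\Phi[v]=0$.
\end{itemize}

\noindent\underline{Constraints that create coordinates}:
Take symbols $T_1,T_2,T_3$ with parameters $s_1,s_2,s_3$. Impose
\begin{equation}\label{eq:diag}
T_1+T_2=T_3,\qquad T_1T_2=T_2T_1,\qquad T_1^2=T_1,
\end{equation}
and add the constraints
\begin{equation}\label{eq:nondeg}
T_1[s_3]=T_3[s_1],\qquad T_2[s_1]+T_3[s_1]=s_1.
\end{equation}
We use two kinds of constant symbols, called \emph{set symbols} and \emph{map symbols}. Each map symbol $F$ has a companion $T_F$ with parameter $s_1$. For each set symbol $P$ and each map symbol $F$, impose
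\begin{equation}\label{eq:setmap}
PT_1=T_1P,\quad T_FT_2=T_2T_F,\quad FT_1=T_FF.
\end{equation}

\noindent\underline{Constraints that describe runs}:
The set symbols are $E$ and one $P_q$ for each instruction $q$. The map symbols are $S,S',L,L'$ and one $C_j$ for each counter $j$. Impose
\begin{equation}\label{eq:paths}
\begin{gathered}
\textstyle\sum_qP_q=1,\qquad P_qP_{q'}=0\ \text{ if }q\ne q',\\
P_qSP_{q'}=0\ \text{ if $(q,q')$ is not an arc},\\
SS'=1+P_{\qh},\qquad S'S=1+P_{\qs},
\end{gathered}
\end{equation}
\begin{equation}\label{eq:nocycle}
\begin{gathered}
ES=S(1+E),\qquad ELL'=E,\\
ES^2L=ES^2S'^2LS.
\end{gathered}
\end{equation}
Let $W_{q,j}$ be $S$, $S'$, or $1$, according as $q$ increments counter $j$, decrements it, or leaves it unchanged. For all $j$ and all $q\ne\qh$, impose
\begin{equation}\label{eq:counters}
\begin{gathered}
P_{\qs}C_j=P_{\qs},\qquad P_qSC_j=P_qC_jW_{q,j},\\
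P_qC_jP_{\qs}=0\ \text{ if $q$ decrements $j$},\\
P_qC_j(1+P_{\qs})=0\ \text{ if $q$ tests $j$}.
\end{gathered}
\end{equation}
Finally, put $Z=(P_{\qs}+P_{\ql})S+P_{\qe}C_0$ and add the constraint
\begin{equation}\label{eq:leak}
(1+T_1Z)[v]\ \text{ is uniform given }(s_1,s_2).
\end{equation}

\noindent\underline{Machine-to-index coding mapping}:
\begin{itemize}
\item There are seven messages $e_p$, $p\in\mathbb F_2^3\setminus\{0\}$. There is a receiver $\{e_p,e_{p'}\}\to e_{p+p'}$ for all $p\ne p'$, and an eavesdropper $(e_p,e_{p'},e_{p''}\,|\,\emptyset)$ for every basis $p,p',p''$. Put $a=e_{100}$, $b=e_{010}$, and $c=e_{110}$.
\item There are five \emph{data messages}, jointly denoted by $D$, and an eavesdropper $(a,b,D\,|\,\emptyset)$.
\item For each variable $t\ne0$ and each $e\in\{a,b,c\}$, there is a message $t^e$, meant to be $t+e$. It has receivers $\{D,e\}\to t^e$ and $\{D,t^e\}\to e$, and an eavesdropper $(t^e\,|\,D)$. Put $0^e=e$.
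\item A sum $t_1+t_2=t_3$ gives the receiver $\{t_1^a,t_2^b\}\to t_3^c$. A dependence of $t$ on a tuple $\bm u$ gives the receiver $\{a,\bm u^a\}\to t^a$. Uniformity of $\bm t$ given $\bm u$ gives the eavesdropper $(\bm t^a\,|\,a,\bm u^a)$.
\item To \emph{tie} a message $o$ to a variable $t$, we add receivers $\{a,t^a\}\to o$ and $\{a,o\}\to t^a$, and an eavesdropper $(o\,|\,a)$. The five data messages are tied to the five seeds. For $i\in[d]$, put $P^{(i)}=\sum_{q\in Q_i}P_q$. There are two \emph{output messages}, tied to $P^{(i)}[v]$ and to $(1+P^{(i)})[v]$.
\end{itemize}

We call $e_{100},e_{010},e_{001}$ and the data messages \emph{free}. A code \emph{matches} a history if the two output messages for each $i\in[d]$ have lengths $\ell_i$ and $k-\ell_i$, and every other message has length $k$. If there are $\nu$ non-zero variables, the non-free messages then have total length $mk$, where $m=4+3\nu+d$.

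\begin{theorem}\label{thm:machine}
Let $\cI$ and $m$ be obtained from a machine by this mapping.
\begin{enumerate}
\item Every history is matched by a deterministic code with block size $mk$, zero error, and leakage $\mu$.
\item In any sequence of codes whose error and leakage tend to zero, all but finitely many codes match histories with $mk\le n$. These histories can be chosen so that $\mu\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:machine}]

\noindent\underline{From a history to a code:}

Let $\Omega$ be the set of all steps, and let $V=\mathbb F_2^\Omega$. Identify a partial map $\omega\mapsto\omega F$ on $\Omega$ with the matrix that has ones at the positions $(\omega,\omega F)$. Matrix products are then compositions, read from left to right. Identify a subset of $\Omega$ with its partial identity map.

Number the steps of each run from zero. Let $P_q$ be the set of visits to $q$, and let $E$ be the set of even steps. Let $S$ and $S'$ move one step forwards and backwards. Within each run, let $L$ send step $2i$ to step $i$, and let $L'$ be its inverse. Let $C_j$ send a step to the step of the same run whose number is the value of counter $j$ just before the given step. That step exists, as a counter grows by at most one per step. Then \eqref{eq:paths}--\eqref{eq:counters} hold.

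Let the seeds be the data messages. Put $T_i=\operatorname{diag}(s_i)$, $T_F=\operatorname{diag}(Fs_1)$, and $T\langle h\rangle=Th$, so that $T[u]=Tu$. Then \eqref{eq:apply}--\eqref{eq:setmap} hold, as do all dependence constraints.

The map $Z$ permutes each opening cyclically and is undefined elsewhere. A vector $x$ lies in the kernel of $1+T_1Z$ exactly when it vanishes outside the openings and satisfies $x_\omega=(T_1)_{\omega\omega}\,x_{\omega Z}$ on them. Therefore,
\begin{equation}\label{eq:kernel}
\begin{split}
&\dim\ker(1+T_1Z)\\
&\quad=\#\{\text{openings on which }(T_1)_{\omega\omega}\equiv1\}.
\end{split}
\end{equation}

Each message $i$ now has an intended value $f_i$, a function of the free messages. For $e_p$ it is the linear combination $p$ of $e_{100},e_{010},e_{001}$. For $t^e$ it is $t+f_e$. For an output message it is the list of the relevant coordinates of $v$. As in~\cite{effros}, the sender broadcasts $X_i+f_i$ for each non-free $i$. This takes $mk$ bits.

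Given $\Xb$, knowing $X_i$ is the same as knowing $f_i$. So every receiver decodes without error. Since $\Xb$ is independent of the free messages, an eavesdropper $(\cA\,|\,\cB)$ obtains
\[\textstyle\sum_{i\in\cA}k_i-H(\bm f_{\cA}\,|\,\bm f_{\cB})\]
bits. This is zero except for the eavesdropper that comes from \eqref{eq:leak}. For that one, it is the mean of \eqref{eq:kernel}, which is $\mu$.

\noindent\underline{From codes to histories:}

The quantity $I(\bm X_{\cA};\Xb,\bm X_{\cB})$ is an average over the values $\sigma$ of $\Xb$. The term for $\sigma$ is the divergence of the conditional law of $(\bm X_{\cA},\bm X_{\cB})$ from the product of the uniform law and the conditional law of $\bm X_{\cB}$. By averaging, we can fix one $\sigma$ for each code so that the conditional error and all these divergences tend to zero. In Steps~1--6, probabilities are conditional on $\Xb=\sigma$, and the name of a message denotes its value.

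We write ``whp'' for ``with probability $1-o(1)$'' along the sequence, and ``almost all'' for a fraction $1-o(1)$. We say that $W$ \emph{determines} $U$ if $U=f(W)$ whp for some function $f$. We say that $U$ is \emph{uniform given} $W$ if $(U,W)$ is within total variation $o(1)$ of a pair in which $U$ is uniform and independent of $W$. By Pinsker's inequality, each eavesdropper gives a statement of the second type. Each receiver gives one of the first type. All functions may depend on the code, and we discard finitely many codes when needed. We use three facts.

(F1) \emph{Let the binary strings $U$ and $U'$ each be uniform given $W$, and let each determine the other when combined with $W$. Then they have equal length, and $U'=\pi_W(U)$ whp for some bijections $\pi_W$.} Indeed, for typical $W$, each of the two functions is injective on almost all of its domain. The alphabet sizes are thus powers of two whose ratio tends to one. Now extend the injections to bijections.

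(F2) \emph{If $U$ is uniform given $(W,W')$ and $(U,W)$ determines $W'$, then $W$ determines $W'$.} This follows by fixing a typical value of $U$.

(F3) \emph{Let $f_1,f_2,f_3$ map $V$ to a binary vector space, with $f_1(x)+f_2(y)=f_3(x+y)$ for almost all $(x,y)$. Then they agree at almost all points with affine maps that have a common linear part.} To see this, fix $(x,y)$ such that the four equations on $\{x,x+h\}\times\{y,y+h'\}$ hold for almost all $(h,h')$. Adding them shows that $f(h)=f_3(x+y+h)+f_3(x+y)$ is additive on almost all pairs. A map between finite groups that fails additivity on a fraction $\delta<1/6$ of pairs agrees with a homomorphism outside a fraction $2\delta$ of points~\cite{blr,goldreich}. This deals with $f_3$, and the same four equations deal with $f_1$ and $f_2$. The affine maps are unique, since distinct affine maps differ on at least half of $V$.

\emph{Step 1: The messages $e_p$ have a common length $k$, and $a,b,c$ can be relabelled bijectively by $V=\mathbb F_2^k$ so that $a+b=c$ whp.}

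In this step only, write $x,y,z$ for $e_{100},e_{010},e_{001}$, write $u,v,w$ for $e_{110},e_{011},e_{101}$, and write $t$ for $e_{111}$. By (F1), all seven have one length $k$, and there are permutations of $\{0,1\}^k$ such that $y=\alpha_ux$, $z=\beta_vy$, and $z=\pi_wx$ whp. Also, $w=u*v$ whp for some operation $*$.

Let $\dist$ be the normalised Hamming distance between permutations. It is invariant under multiplication on either side. As $(x,u,v)$ is uniform, $\dist(\beta_v\alpha_u,\pi_{u*v})$ has mean $o(1)$. Choose $u_0$ and $v_0$ such that this remains true given $u=u_0$, and also given $v=v_0$, and such that $v\mapsto u_0*v$ and $u\mapsto u*v_0$ agree with bijections at almost all points. Relabel $y$ and $z$ so that $\alpha_{u_0}$ and $\beta_{v_0}$ become the identity. Relabel $v$ and $u$ by the two bijections. Now $\alpha_s$ and $\beta_s$ are $o(1)$-close to $\pi_s$ for almost all $s$. Hence $y=\pi_ux$, $z=\pi_vy$, and $z=\pi_wx$ whp, and
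\begin{equation}\label{eq:closure}
\mathbb E\dist(\pi_v\pi_u,\pi_{u*v})=o(1).
\end{equation}

For almost all $s$, the decoder of $\{x,y\}\to u$ returns $s$ on at least three quarters of the pairs $(x,\pi_sx)$. Let $\Pi$ be the set of these $\pi_s$. Distinct such $s$ give permutations at distance at least $1/2$. In particular, $|\Pi|=(1-o(1))2^k$.

For $\delta<1/4$, let $G_\delta$ be the set of permutations $\varphi$ with the following property: for all but at most $\delta|\Pi|$ members $\pi$ of $\Pi$, the product $\varphi\pi$ is within distance $\delta$ of a member $[\varphi\pi]$ of $\Pi$. This member is unique, and the map $\pi\mapsto[\varphi\pi]$ is injective. It follows that $G_\delta^{-1}=G_\delta$, and that $G_\delta G_{\delta'}\subseteq G_{\delta+\delta'}$ when $\delta+\delta'<1/4$. By \eqref{eq:closure}, there is an $\epsilon=o(1)$ such that all but at most $\epsilon|\Pi|$ members of $\Pi$ lie in $G_\epsilon$.

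Fix $\delta=1/100$. Given $\varphi,\psi\in G_\delta$, choose $\pi$ for which $[\varphi\pi]$ and $[\psi\pi]$ are both defined. If they coincide, then $\dist(\varphi,\psi)\le2\delta$. Otherwise, $\dist(\varphi,\psi)\ge1/2-2\delta$. So being at distance below $1/4$ is an equivalence relation on $G_\delta$. Let $G$ be its set of classes.

Every class meets $G_{2\epsilon}$. Indeed, given $\varphi$, we can choose $\pi$ with both $\pi$ and $[\varphi\pi]$ in $G_\epsilon$, and then $[\varphi\pi]\pi^{-1}$ is within $\delta$ of $\varphi$. Products of up to three such representatives lie in $G_\delta$. By the invariance of $\dist$, multiplying representatives is well defined on classes and makes $G$ a group.

Each representative $\varphi\in G_{2\epsilon}$ gives at least $(1-2\epsilon)|\Pi|$ pairs $(\pi,[\varphi\pi])$, and each pair determines the class. Thus $|G|\le|\Pi|/(1-2\epsilon)$. The members of $\Pi\cap G_\epsilon$ lie in distinct classes, so $|G|=(1+o(1))2^k$.

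Label a value $s$ of $u$, $v$, or $w$ by the class of $\pi_s$. Choose a point $x_0$ such that $s\mapsto\pi_sx_0$ is injective on almost all $s$, and such that $\pi_v\pi_ux_0=\pi_{u*v}x_0$ for almost all $(u,v)$. Label the value $\pi_sx_0$ of $x$, $y$, or $z$ by the class of $\pi_s$. These labellings are defined and injective on almost all values. In terms of them, $(x,y,z)$ is uniform on $G^3$ up to $o(1)$, and whp
\[u=yx^{-1},\qquad v=zy^{-1},\qquad w=zx^{-1}.\]

Write $t=\tau(x,y,z)$ whp. Each of $(u,z)$, $(v,x)$, and $(w,y)$ determines $t$. So $\tau$ is whp unchanged when two of its arguments are multiplied on the right by an independent uniform $h\in G$. Apply this three times:
\[(x,y,z)\to(xh,yh,z)\to(xh,y,zh^{-1})\to(xh^2,y,z).\]
Since $(t,y,z)$ determines $x$, we get $h^2=1$ for almost all $h$. Such an $h$ commutes with every $h'$ satisfying $h'^2=(hh')^2=1$, that is, with almost all of $G$. A subgroup containing more than half of $G$ is $G$. So $h$ is central, then $G$ is abelian, and then $h^2=1$ for all $h$. Thus $G$ is a binary vector space, and $|G|=2^k$. Extending the labellings to bijections completes Step~1.

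\emph{Step 2: Every variable $t$ can be given a value in $V$, a function of $D$, such that after relabelling $t^e=t+e$ whp. With these values, the sums hold whp, and the dependence and uniformity constraints hold in the above sense.}

By (F1), $t^e$ is whp the image of $e$ under a bijection that depends on $D$. As $(a,b)$ is uniform given $D$, so is every pair $(t_1^a,t_2^b)$. Choose a value $D_0$ given which $(a,b)$ is within $o(1)$ of uniform, and given which all decoders and the finitely many identities obtained so far are correct whp. Relabel each $t^e$ so that its bijection at $D_0$ is the identity.

Given $D=D_0$, the decoder for a sum $t_1+t_2=t_3$ maps $(a,b)$ to $a+b$ whp. So it agrees with addition on almost all pairs. Its input is also uniform without this conditioning, and hence
\begin{equation}\label{eq:sum}
t_1^a+t_2^b=t_3^c\quad\text{whp}.
\end{equation}
Applied to $t+t=0$ and $t+0=t$, this gives $t^a+a=t^b+b=t^c+c$ whp. This common value is determined by $(D,a)$ and also by $(D,b)$. By (F2), it is whp a function of $D$, which we take as the value of $t$.

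The sums now follow from \eqref{eq:sum}. The dependence constraints follow from their receivers and (F2), with $U=a$. The uniformity constraints follow from their eavesdroppers. By (F1) with $W=a$, the data messages have length $k$.

\emph{Step 3: For each symbol $T$ with parameter $s$, there are linear maps $T(s):V\to V$ such that, for every application and some function $\xi_{T,u}$,}
\begin{equation}\label{eq:operator}
T[u]=T(s)u+\xi_{T,u}(s)\quad\text{whp}.
\end{equation}

By induction, $u$ is determined by $(s_1,s_2,v)$. So $(r,r')$ and $(r+u,r')$ are each uniform given $s$. Apply (F3) to \eqref{eq:apply} for typical $s$. It shows that $T\langle h\rangle$ is whp an affine function of $h$, with coefficients depending on $s$. The linear part equals that of $T\langle r'\rangle$, so it is the same for all applications. This gives \eqref{eq:operator}, and also shows that $(s_1,s_2,v)$ determines $T[u]$.

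Consequently, $\Phi[v]=\Phi v+\xi(s_1,s_2)$ whp, where $\Phi$ is evaluated at these linear maps. The offset $\xi$ is constant if $\Phi$ contains only constant symbols. Now $v$ is uniform given $(s_1,s_2)$, and a non-zero linear map takes any one value on at most half of $V$. So every imposed identity holds whp as an identity of linear maps. An identity among constant symbols holds exactly.

\emph{Step 4: In a suitable basis, $T_1$ is a uniform diagonal matrix, set symbols are subsets of the set $\Omega$ of coordinates, and map symbols are partial maps on $\Omega$.}

Apply (F3) to $T_1+T_2=T_3$. After changing the maps at a vanishing fraction of parameter values, we have $T_i(x)=M(x)+B_i$ for all $x\in V$, where $M$ is linear and matrix-valued. The matrix entries of \eqref{eq:diag} are now Boolean polynomial equations of degree at most two. A non-zero Boolean polynomial of this degree is non-zero on at least a quarter of its inputs. So \eqref{eq:diag} holds for all $(s_1,s_2)$.

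Thus $T_1(x)$ commutes with $M(y)=T_2(y)+T_2(0)$, and hence with $T_1(x+y)$. The maps $T_1(x)$ are commuting idempotents. Choose a basis in which all of them are diagonal.

We claim that $M$ is injective. By \eqref{eq:operator}, $T_3[s_1]=f(s_1,s_3)$ whp, where $f(x,z)=T_3(z)x+\xi_3(z)$. By \eqref{eq:nondeg}, there are functions $\xi_1,\xi_2$ such that, for almost all arguments,
\begin{align}
f(x,z)&=T_1(x)z+\xi_1(x),\label{eq:sym}\\
f(x,x+y)&=x+T_2(y)x+\xi_2(y).\label{eq:square}
\end{align}
Fix any $h\in V$. By a union bound that does not depend on $h$, there are $x$, $y$, and $z=x+y$ such that \eqref{eq:sym} holds at $(x+h,z)$ and $(x+h,z+h)$, and \eqref{eq:square} holds at $(x,y)$ and $(x+h,y)$. Compute $f(x+h,z+h)+f(x,z)$ in two ways:
\[T_1(x+h)h+T_3(z)h=h+T_2(y)h.\]
As $T_2(y)+T_3(z)=T_1(x)$, this says that $M(h)h=h$. The claim follows.

There are exactly $2^k$ diagonal matrices, so $T_1$ and $M$ are bijections from $V$ onto them. A matrix with a non-zero off-diagonal entry commutes with at most half of the diagonal matrices. So $T_2$ takes diagonal values and is also such a bijection. By \eqref{eq:setmap}, the set symbols are diagonal. Since $s_2$ is uniform given $s_1$, each $T_F$ is diagonal whp.

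Suppose that a row of $F$ had ones in two columns. Then $FT_1=T_FF$ would force the two corresponding diagonal entries of $T_1$ to agree whp, which is false. So $F$ is a partial map.

\emph{Step 5: The set $\Omega$ is the set of steps of a history.}

By \eqref{eq:paths}, the sets $P_q$ partition $\Omega$, and $S$ is a bijection from $\Omega\setminus P_{\qh}$ to $\Omega\setminus P_{\qs}$ that follows arcs and is inverted by $S'$. So $\Omega$ splits into paths from $P_{\qs}$ to $P_{\qh}$, and possibly cycles.

Suppose that there is a cycle, and take a shortest one. By \eqref{eq:nocycle}, its points lie alternately inside and outside $E$, so it has even length $2l$. Also, $L$ is defined on all of $E$, and $\omega S^2L=\omega LS$ for each $\omega\in E$ on the cycle. Hence $\omega L=\omega S^{2l}L=\omega LS^l$. So $\omega L$ lies on a cycle of length at most $l$, a contradiction.

Number the points of each path from zero. Induction along the path, using \eqref{eq:counters}, shows that $\omega C_j$ lies on the same path as $\omega$, and that its number is the value of counter $j$ just before $\omega$. The last two lines of \eqref{eq:counters} say that this value is non-zero at a decrement and zero at a test. So each path is a run.

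\emph{Step 6: The code matches this history, and $\mu\to0$.}

Whp, $P^{(i)}[v]$ equals $P^{(i)}v$ plus a constant, and $P^{(i)}v$ is uniform on a subspace of dimension $\ell_i$. By (F1) with $W=a$, the output message tied to it has length $\ell_i$. Likewise, the other one has length $k-\ell_i$.

When $1+T_1Z$ is singular, $(1+T_1Z)v+\xi(s_1,s_2)$ takes at most half of the values in $V$. So \eqref{eq:leak} forces this matrix to be invertible whp. By \eqref{eq:kernel} and Step~4,
\[1-o(1)\le\prod_{\text{runs}}(1-2^{-g})\le e^{-\mu}.\]

It remains to bound $n$, for which we drop the conditioning on $\sigma$. Given $\Xb$ and the free messages, the decoders recover all other messages in turn, unless an error occurs. Those messages have $mk$ bits in total, so the probability of no error is at most $2^{n-mk}$. Once the error is below $1/2$, this gives $mk\le n$.
\end{IEEEproof}

\section{Mapping from Convex Sets to\\ Secure Index Coding}

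We now choose the machine. The first lemma uses a standard simulation of Turing machines by counters~\cite{fischer}.

\begin{lemma}\label{lem:program}
Let $\Gamma$ be a set of integer tuples $(N,g,\bm x)$, with $2\le g\le N$ and $\bm x\in\{0,\dots,N\}^d$, that is decided in space $O(\log N)$. From the deciding program and its space bound, one can compute a machine with the following properties. Each run belongs to a tuple in $\Gamma$, and each tuple has a run. The run has an opening of length $g$, and for some constants $\kappa>0$ and $\gamma\ge1$, its step counts satisfy
\begin{gather*}
N\le k=\kappa N^{\gamma+1}\big(1+O(1/N)\big),\\
\ell_i/k=x_i/N+O(1/N).
\end{gather*}
\end{lemma}

\begin{IEEEproof}
The opening stores $g$. The machine then guesses $N$ and $\bm x$ by counting up, and checks that the tuple is in $\Gamma$. A deciding Turing machine with $O(\log N)$ cells makes $N^{O(1)}$ moves. Store the two halves of its tape as integers of size $N^{O(1)}$, so that a move is a multiplication and a division by a constant. An accepted tuple thus takes $O(N^\gamma)$ steps, for a known integer $\gamma$.

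The machine then performs $N$ rounds and halts. In round $j$, it finds $J=\{i:x_i\ge j\}$ in $O(1)$ steps, by decrementing the non-zero counters that hold $\bm x$. It then runs a copy, indexed by $J$, of a fixed routine with $\gamma$ nested loops of $N$ iterations. The routine takes $f(N)$ steps, where $f$ is a polynomial of degree $\gamma$. Let $Q_i$ consist of the instructions in the copies with $i\in J$. Then $k=Nf(N)+O(N^\gamma)$ and $\ell_i=x_if(N)$.
\end{IEEEproof}

\begin{lemma}\label{lem:stages}
Let $y_1,y_2,\dots$ be a computable sequence of binary strings. There are integers $N_j\ge2^{|y_j|}$, with $N_{j+1}\ge4^{N_j}$, and a program with the following property. On input $N$, it uses space $O(\log N)$ and returns $y_j$ if $N_j\le N<N_{j+1}$, or reports that $N<N_1$. The program and its space bound are obtained effectively.
\end{lemma}

\begin{IEEEproof}
Take a Turing machine that writes the strings on its tape in turn. Let $\log N_j$ be the number of cells visited when $y_j$ is complete. Make it visit at least $2N_j$ cells before it completes the next string. On input $N$, simulate it until it needs more than $\log N$ cells, and return the last complete string.
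\end{IEEEproof}

We call the interval $[N_j,N_{j+1})$ \emph{stage} $j$. Consider a history of weight at most one for a machine from Lemma~\ref{lem:program}. Since $g\le N$, at most $2^{N_j}$ of its runs have $N<N_j$. The total number of steps in these runs is therefore
\begin{equation}\label{eq:short}
O\big(2^{N_j}N_j^{\gamma+1}\big)=o(N_{j+1}).
\end{equation}
So a good long code cannot be assembled from short runs.

Let $\Lambda$ be a $\Sigma_3$ family of affine functions on $\mathbb R^d$ with integer coefficients. We say that $\Lambda$ \emph{cuts out} the set on which all its members are non-negative.

\noindent\underline{Convex set-to-index coding mapping}:
\begin{itemize}
\item Add the zero function to $\Lambda$. Write $\lambda\in\Lambda$ as ``for some $i$, there are infinitely many $t$ with $\Psi(\lambda,i,t)$''. Number all pairs $(\lambda,i)$ by $p=2,3,\dots$, and let $\lambda_p$ be the function in pair $p$.
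\item Enumerate the true instances of $\Psi$, and record the number of the pair each time. This gives a computable sequence $p_1,p_2,\dots$ such that
\[\Lambda=\{\lambda_p:p\text{ occurs infinitely often}\}.\]
Apply Lemma~\ref{lem:stages} to the binary encodings of $(p_j,\lambda_{p_j})$. Then $p_j\le N_j$.
\item Let $\|\lambda\|$ be the sum of the absolute values of the coefficients of $\lambda$. For $N$ in stage $j$, put $(N,g,\bm x)$ in $\Gamma$ if $g=p_j$, or if
\begin{equation}\label{eq:test}
g=N\quad\text{and}\quad\lambda_{p_j}(\bm x/N)\ge-\|\lambda_{p_j}\|/N.
\end{equation}
\item Apply Lemma~\ref{lem:program} and then the machine-to-index coding mapping.
\end{itemize}
Thus a run either nearly obeys the inequality of its stage, or adds $2^{-p_j}$ to the weight.

List the rates of the $2d$ output messages last. For $K\subseteq[0,1]^d$, let $\cone_m(K)$ consist of $\bm0$ and all vectors
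\[\theta\,(1,\dots,1,\ \bm\rho,\ \bm1-\bm\rho),\qquad\bm\rho\in K,\quad0<\theta\le1/m.\]

\begin{theorem}\label{thm:convex}
\begin{enumerate}
\item Let $K$ be the subset of $[0,1]^d$ cut out by a $\Sigma_3$ family $\Lambda$. The instance $\cI$ and integer $m$ computed by this mapping satisfy $\cC(\cI)=\cone_m(K)$. Deterministic zero-error codes achieve the whole region.
\item A set $K\subseteq[0,\infty)^d$ is a positive rational multiple of a coordinate projection of a bounded region $\cC(\cI)$ if and only if it is bounded, contains $\bm0$, and is cut out by a $\Sigma_3$ family.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:convex}]

\noindent\underline{$\cone_m(K)\subseteq\cC(\cI)$:}

Fix $\bm\rho\in K$ and $0<\theta\le1/m$. For $N$ in stage $j$, take $\bm x=\lfloor N\bm\rho\rfloor$. Take $g=N$ if $\lambda_{p_j}(\bm\rho)\ge0$, and $g=p_j$ otherwise. This tuple is in $\Gamma$. Every $p$ with $\lambda_p(\bm\rho)<0$ occurs only finitely often, so $g\to\infty$ as $N\to\infty$.

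Fix one run for each of these tuples. Given $n$, use the largest $N$ whose run has $k\le\theta n$ steps. By Lemma~\ref{lem:program}, $k/n\to\theta$ and $\ell_i/k\to\rho_i$. Theorem~\ref{thm:machine} gives a deterministic zero-error code that uses $mk\le n$ bits and has leakage $2^{-g}\to0$.

\noindent\underline{$\cC(\cI)\subseteq\cone_m(K)$:}

Let $\bm R\ne\bm0$ be in $\cC(\cI)$. By Theorem~\ref{thm:machine}, its codes eventually match histories with $\mu\to0$ and $mk\le n$. So $k/n\to\theta\in(0,1/m]$ and $\ell_i/k\to\rho_i\in[0,1]$, and $\bm R$ has the required form. It remains to show that $\bm\rho\in K$.

Let $p$ occur infinitely often. Consider the block sizes $n=N_{j+1}$ with $p_j=p$. Since $k<n$, no run belongs to a stage later than $j$. By \eqref{eq:short}, the runs from earlier stages contain $o(k)$ steps. Eventually $\mu<2^{-p}$, so no run has $g=p$, and all runs from stage $j$ satisfy \eqref{eq:test}. Average over these runs in proportion to their lengths, and use Lemma~\ref{lem:program}. This gives
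\[\lambda_p(\ell_1/k,\dots,\ell_d/k)\ge-o(1).\]
Hence $\lambda_p(\bm\rho)\ge0$, which proves part~1.

\noindent\underline{Every set as in part 2 occurs:}

Divide $K$ by an integer so that it lies in $[0,1]^d$. It is convex and contains $\bm0$. So the projection of $\cone_m(K)$ onto the coordinates $\theta\bm\rho$ is $K/m$.

\noindent\underline{No other set occurs:}

For any instance, let $\Delta(\bm k,n)$ be the least sum of error and leakage among codes with lengths $\bm k$ and block size $n$. There are finitely many choices of decoders, and the encoders form a compact polytope on which this sum is computable and continuous. So $\Delta(\bm k,n)$ is a computable real, uniformly in the instance, $\bm k$, and $n$.

Call a rational vector $\bm z$ \emph{$i$-good} if, for all large $n$, some $\bm k$ satisfies
\[\|\bm k/n-\bm z\|_\infty\le1/i\quad\text{and}\quad\Delta(\bm k,n)\le1/i.\]
Only finitely many $\bm k$ are relevant for each $n$, and a non-strict inequality between computable reals is a universal statement. So being $i$-good has the form $\exists\forall$.

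Suppose that $\cC(\cI)\subseteq[0,B]^{\cS}$ for an integer $B$. By compactness and a diagonal argument, $\cC(\cI)$ contains a point with $\lambda\le0$ if and only if, for every $i$, there is an $i$-good $\bm z\in[0,B]^{\cS}$ with $\lambda(\bm z)\le1/i$. This is a $\Pi_3$ condition. So the integer affine functions of the chosen coordinates that are strictly positive on $\cC(\cI)$ form a $\Sigma_3$ family. They cut out the projection, because it is compact and convex. The projection also contains $\bm0$, and rational scaling preserves these properties.
\end{IEEEproof}

The same tools apply to the optimistic region.

\begin{theorem}\label{thm:optimistic}
Let $\bm\rho^1,\bm\rho^2,\dots$ be a computable sequence of rational points in $[0,1]^d$, and let $K$ be its set of subsequential limits. There are an instance $\cI$ and an integer $m$ with $\cC^*(\cI)=\cone_m(K)$ and $\cC(\cI)=\{\bm0\}$.
\end{theorem}

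\begin{IEEEproof}[Proof of Theorem~\ref{thm:optimistic}]
In Lemma~\ref{lem:stages}, let $y_j$ encode $\bm\rho^{j/2}$ for even $j$, and let it be empty for odd $j$. Let $\Gamma$ consist of the tuples $(N,N,\lfloor N\bm\rho^{j/2}\rfloor)$ with $N$ in an even stage $j$. Apply Lemma~\ref{lem:program} and Theorem~\ref{thm:machine}.

Given $\bm\rho\in K$ and $0<\theta\le1/m$, take single runs with $N=N_j$ along a subsequence on which $\bm\rho^{j/2}\to\bm\rho$. With $n=\lceil k/\theta\rceil$, they achieve the corresponding point of $\cone_m(K)$.

Conversely, take histories for a non-zero point of $\cC^*(\cI)$, and let $j$ be the latest stage used by each. Since $k\to\infty$ and $\mu\to0$, we have $j\to\infty$. Stage $j-1$ has no runs. So by \eqref{eq:short}, the runs outside stage $j$ contain $o(N_j)=o(k)$ steps. Thus $(\ell_i/k)_{i\in[d]}-\bm\rho^{j/2}\to\bm0$, and the point is in $\cone_m(K)$.

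Finally, take $n=N_{j+1}$ with $j$ odd. All runs then have $N<N_j$, and \eqref{eq:short} gives $k=o(n)$. Hence $\cC(\cI)=\{\bm0\}$.
\end{IEEEproof}

\section{No Mapping from Secure Index Coding to\\ Secure Network Coding}

We first show that network regions have a multi-letter description. The argument follows~\cite{maurer,mojahedian}. We include it because we need an effective version with several eavesdroppers.

\begin{lemma}\label{lem:network}
For every secure network-coding instance $\cN$, we have $\cC(\cN)=\cC^*(\cN)$. This region is the closure of a set of rational vectors that an algorithm can enumerate from $\cN$.
\end{lemma}

\begin{IEEEproof}
Take a code with block size $n$, error less than $\epsilon$, and leakage less than $\eta$, where $\epsilon$ and $\eta$ are rational. Put $\zeta=2+\epsilon\sum_ik_i$ and
\begin{equation}\label{eq:inner}
R_i=\max\{0,\ k_i-\eta-|\cS|\zeta\}/n.
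\end{equation}
We claim that $\bm R\in\cC(\cN)$.

Run $t$ independent copies of the code. If $R_i>0$, apply an independent, uniformly random invertible binary matrix to $X_i^t$. Split the result into strings $F_i,M_i,Z_i$, where $F_i$ has $\lfloor t\zeta\rfloor$ bits and $M_i$ has $\lfloor tnR_i\rfloor$ bits. If $R_i=0$, let $Z_i=X_i^t$ and let $F_i,M_i$ be empty. Given the matrices, all these strings are independent and uniform. Any fixed set of rows of a random invertible matrix is a universal hash function.

Suppose that $R_i>0$. By Fano's inequality, the entropy of $X_i$ given a destination's estimate is at most $\zeta-1$. By Slepian--Wolf decoding, a destination that knows $F_i$ and the matrix recovers $X_i^t$ with error tending to zero.

Now consider an eavesdropper with $i\in\cA$, and put $U=(\bm Y_{\cB},\bm X_{\cA\setminus i})$. Then $H(X_i|U)>k_i-\eta$. By the Chernoff bound, there is a $\delta>0$ such that the conditional probability of $X_i^t$ given $U^t$ is at most $2^{-t(k_i-\eta+\delta)}$, outside an event of exponentially small probability. Revealing the other strings $F_j$ and their matrices lowers the average min-entropy by at most $t(|\cS|-1)\zeta$ bits. The length of $(F_i,M_i)$ is at least $t\delta$ below what remains.

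By the leftover hash lemma~\cite{dodis}, a universal hash that is $b$ bits shorter than the average min-entropy is within $2^{-b/2}$ of uniform, given the side information and the hash function. So $(F_i,M_i)$ is exponentially close to uniform given $U^t$, the other $F_j$, and all matrices. Its length is $O(t)$, so the corresponding mutual information tends to zero. By the chain rule,
\[I(\bm M_{\cA};\bm Y_{\cB}^t\mid\bm F_{\cS},\text{matrices})\to0.\]
By averaging, we can fix the matrices and the values of all $F_i$ so that the error and all leakages tend to zero. Use $M_i$ as the new message, and let its origin generate $Z_i$ privately. For any large block size $n'$, take $t=\lfloor n'/n\rfloor$. This proves the claim.

Enumerate the vectors \eqref{eq:inner} over all codes with rational transition probabilities and all valid $\epsilon,\eta$. This is possible because strict inequalities between computable reals can be confirmed. By continuity, rational probabilities lose no vectors. The closure of this set lies in $\cC(\cN)$. It contains $\cC^*(\cN)$, since the loss in \eqref{eq:inner} vanishes along any sequence of codes that achieves a point of $\cC^*(\cN)$.
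\end{IEEEproof}

Call a set \emph{network-representable} if it equals $f(\cC(\cN)\cap\mathcal P)$ for some secure network-coding instance $\cN$, rational polyhedron $\mathcal P$, and rational affine map $f$. This allows a reduction to add messages, fix or relate their rates, discard coordinates, and rescale. It does not require $\cN$ to be computable from the given set.

\begin{theorem}\label{thm:separation}
With vanishing error and strong secrecy, and for acyclic networks with rational capacities and private randomness, the following hold.
\begin{enumerate}
\item Every bounded region $\cC(\cN)$ is a rational multiple of a coordinate projection of some region $\cC(\cI)$.
\item For rational $\bm R$, deciding $\bm R\in\cC(\cN)$ is in $\Pi_2$, whereas deciding $\bm R\in\cC(\cI)$ is $\Pi_3$-complete. No algorithm with an oracle for the first problem decides the second, or decides whether $\cC(\cI)=\{\bm0\}$.
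\item There is an instance $\cI$ in which the largest rate of one message is not the limit, upper limit, or lower limit of any computable sequence of reals. Its region $\cC(\cI)$ is not network-representable.
\item There is an instance whose optimistic region $\cC^*(\cI)$ is not convex, and hence not network-representable. There is also one in which the largest rate of a message over $\cC^*(\cI)$ is not the limit of any computable sequence.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:separation}]
Fix a $\Pi_3$-complete set $A$ of positive integers.

\noindent\underline{Part 1:}
An integer affine function is non-negative on $\cC(\cN)$ exactly when it is non-negative on every vector enumerated in Lemma~\ref{lem:network}. These functions form a $\Sigma_3$ family. They cut out $\cC(\cN)$, which is compact and convex and contains $\bm0$. Now apply Theorem~\ref{thm:convex}.

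\noindent\underline{Part 2:}
We have $\bm R\in\cC(\cN)$ exactly when, for every $i$, some enumerated vector is within $1/i$ of $\bm R$. This is $\Pi_2$. We have $\bm R\in\cC(\cI)$ exactly when $\bm R$ is $i$-good for every $i$. This is $\Pi_3$.

Given an integer $x$, take $d=0$. Let $\Lambda$ consist of the constant function $-1$ if $x\notin A$, and let it be empty otherwise. This is a $\Sigma_3$ definition, uniformly in $x$. Theorem~\ref{thm:convex} computes an instance whose region contains $(1/m,\dots,1/m)$ if $x\in A$, and equals $\{\bm0\}$ if $x\notin A$. So both index-coding questions are $\Pi_3$-hard. An algorithm for either one with a $\Pi_2$ oracle would put $A$ in $\Sigma_3$, which is impossible.

\noindent\underline{Part 3:}
Put $\beta=\sum_{i\in A}4^{-i}$, an irrational number. A rational $z$ exceeds $\beta$ exactly when $z>1/3-\sum_{i\in J}4^{-i}$ for some finite set $J$ disjoint from $A$. This condition is $\Sigma_3$. So the inequalities $\rho\le z$, for rational $z>\beta$, give a $\Sigma_3$ family that cuts out $[0,\beta]$ from $[0,1]$. Theorem~\ref{thm:convex} yields an instance in which one message has largest rate $\beta/m$.

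The set $\{z\in\mathbb Q:z<\beta/m\}$ is not $\Sigma_3$. Otherwise it would be in $\Sigma_3\cap\Pi_3$, and so would $A$, since this set determines the digits of $\beta$. On the other hand, let $(x_j)$ be a computable sequence. Then $z<\limsup x_j$ says that, for some rational $z'>z$, infinitely many $x_j$ exceed $z'$. Also, $z<\liminf x_j$ says that, for some rational $z'>z$, all but finitely many $x_j$ are at least $z'$. Both conditions are $\Sigma_3$. This proves the first claim.

If $\cC(\cI)$ were network-representable, then $\beta/m$ would be the maximum of a rational affine function $f_1$ on some set $\cC(\cN)\cap\mathcal P$. By Lemma~\ref{lem:network} and compactness, $z<\beta/m$ would be equivalent to the following: there are a rational $z'>z$ and an integer $B$ such that, for every $i$, some enumerated vector is within $1/i$ of a point of the polytope
\[\mathcal P\cap\{f_1\ge z'\}\cap[0,B]^{\cS}.\]
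This condition is $\Sigma_3$, a contradiction.

\noindent\underline{Part 4:}
Apply Theorem~\ref{thm:optimistic} to the sequence $0,1,0,1,\dots$. The region is a union of two non-parallel segments, while network-representable sets are convex. For the second claim, Zheng and Weihrauch~\cite{zheng} showed that some computable sequence of rationals has a finite upper limit that is not the limit of any computable sequence. Shift and truncate it into $[0,1]$, and apply Theorem~\ref{thm:optimistic}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:separation} is consistent with the known code equivalences. The index-to-network mapping of~\cite{ong17} makes each source link exactly as large as its message, and the version in~\cite[Thm.~1]{ong18} requires the source nodes to be deterministic. Neither leaves room for the keys $Z_i$ in the proof of Lemma~\ref{lem:network}. The capacity region of a network does, because those keys can have arbitrarily small rate.
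\end{remark}

\end{document}
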